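# SKEWNESS AND THE OPTIMAL ORDER OF MAJORANTS FOR SET-VALUED CONTRACTIONS IN BANACH SPACES OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a closed-valued map on a real Banach space $X$ such that
$$e(\Phi(x),\Phi(y))\le\varphi(\|x-y\|),$$
where $\varphi$ is nondecreasing and $\varphi(t)<t$ for $t>0$. We ask how far a point with residual less than $\delta$ can be from the fixed points of $\Phi$. For $\dim X\ge3$ we prove that the worst-case distance equals, up to absolute constants,
$$\Big(\int_0^\delta\frac{t\,dt}{\eta(t)^2}\Big)^{1/2}+s(X)\int_0^\delta\frac{dt}{\eta(t)},\qquad \eta(t)=\sup_{0<h\le t}\Big(1-\frac{\varphi(h)}h\Big),$$
where $s(X)$ is the skewness of $X$.

Consequently, for strictly increasing $\varphi$ with $\varphi(t)/t$ nonincreasing, convergence of the classical majorizing sequence is necessary for the fixed point theorem in every non-Hilbert space of dimension at least three. The proof uses an extrapolated iteration and a stability theorem, with linear rate, for the Blaschke–Kakutani characterization of Euclidean norms.

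2020 *Mathematics Subject Classification:* 47H04, 47H10, 46C15, 65J15.
*Key words:* Set-valued maps, majorizing sequence, generalized equation, Aubin continuity, skewness.

**1. Introduction.** This paper concerns the existence theory behind derivative-free methods for the generalized equation

$$0\in f(x)+F(x),\tag{1}$$

in which $f$ is single-valued, $F$ is set-valued, and both go from a real Banach space $X$ to a normed space $Y$. The model is due to S. M. Robinson [17]. For differentiable $f$, A. L. Dontchev [3] analyzed Newton's method under Aubin continuity. For Lipschitz $f$, R. T. Marinov [12] studied the method

$$0\in f(x_k)+F(x_{k+1}),\tag{2}$$

which is the Picard iteration of $\Phi(x)=F^{-1}(-f(x))$.

Marinov's tool is a set-valued version of the majorant theorem of W. C. Rheinboldt [16]. It contains the fixed point lemma of A. L. Dontchev and W. W. Hager [4]. For a strictly increasing gauge $\varphi$ of one variable it says the following. If

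$$e(\Phi(x),\Phi(y))\le\varphi(\|x-y\|)\tag{3}$$

and $\operatorname{dist}(\bar x,\Phi(\bar x))<\delta$, then $\Phi$ has a fixed point within
$$t^*=\delta+\varphi(\delta)+\varphi(\varphi(\delta))+\cdots$$
of $\bar x$, provided $t^*<\infty$. The same summability condition appears in R. Węgrzyk [19].

For single-valued maps no summability is needed, as E. Rakotch [14] showed. S. Reich [15] asked whether results of this kind extend to maps with closed bounded values. Sufficient conditions were given by N. Mizoguchi and W. Takahashi [13], by P. Z. Daffer, H. Kaneko and W. Li [2], and by P. V. Semenov [18]; see also the survey [21]. These conditions, like the bound $t^*$, are the same in every complete metric space. They leave open what hypothesis (3) actually implies in a given Banach space.

We answer this question, for arbitrary closed values, in every Banach space of dimension at least three. Let $R_X(\varphi,\delta)$ be the smallest number that can replace $t^*$ in $X$. We prove that

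$$c\,\big(I_2(\delta)+s(X)I_1(\delta)\big)\le R_X(\varphi,\delta)\le K\,\big(I_2(\delta)+s(X)I_1(\delta)\big),\tag{4}$$

where $c,K>0$ are absolute constants, $\eta$ is as in the abstract, and
$$I_1(\delta)=\int_0^\delta\frac{dt}{\eta(t)},\qquad I_2(\delta)=\Big(\int_0^\delta\frac{t\,dt}{\eta(t)^2}\Big)^{1/2}.$$
The space enters only through the skewness $s(X)$ of S. Fitzpatrick and B. Reznick [6], which vanishes exactly for Hilbert spaces. The integral $I_1$ is the continuous counterpart of $t^*$. Thus, in dimension at least three, the majorant criterion can be weakened in Hilbert spaces and in no other Banach space.

The upper bound comes from replacing (2) by

$$0\in f(x_k)+F(z_k),\qquad x_{k+1}=z_k+\mu_k(x_k-\bar x),\qquad\mu_k>0.\tag{5}$$

This resembles the iteration of B. Halpern [8], except that the anchor $\bar x$ repels the iterates. The lower bound rests on a geometric fact: in dimension three, a Fermat–Weber point of three unit vectors can lie outside their triangle by a distance proportional to the skewness.

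The maps constructed for the lower bound have unbounded, nonconvex values, and no converse is claimed for bounded or convex values. We do not determine $R_X$ for general normed planes, nor for the position-dependent gauges also allowed in [12].

Section 2 contains definitions and two lemmas. The upper bound is proved in Section 3, the geometric theorem in Section 4 and the lower bound in Section 5. Section 6 returns to (1).

All spaces are real. We write $B_r(x)$ for a closed ball, $\operatorname{Fix}\Phi=\{x:x\in\Phi(x)\}$, and $e(A,A')=\sup_{x\in A}\operatorname{dist}(x,A')$. By convention $\operatorname{dist}(x,\emptyset)=\infty$, $e(\emptyset,A')=0$ and $0\cdot\infty=0$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

**2. Preliminaries.**

**Definition 2.1.** *A gauge is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)<t$ for $t>0$. A $\varphi$-contraction of $X$ is a map $\Phi$ from $X$ to its nonempty closed subsets which satisfies* (3) *for all $x,y$. We put*
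$$R_X(\varphi,\delta)=\sup\operatorname{dist}(\bar x,\operatorname{Fix}\Phi),$$
*the supremum being over all $\varphi$-contractions $\Phi$ and all $\bar x$ with $\operatorname{dist}(\bar x,\Phi(\bar x))<\delta$.*

To a gauge we attach the nondecreasing function
$$\eta(t)=\sup_{0<h\le t}\big(1-\varphi(h)/h\big)\in(0,1]\quad(t>0),\qquad\eta(0)=0,$$
and the integrals $I_1,I_2$ of the introduction. Monotonicity of $\eta$ gives

$$\delta/\eta(\delta)\le\min\{I_1(\delta),\sqrt2\,I_2(\delta)\}.\tag{6}$$

In particular $t/\eta(t)\le I_1(\delta)$ for $t\le\delta$, so $I_2\le I_1$. Whether either integral is finite does not depend on $\delta>0$.

**Definition 2.2.** *A norming pair is a pair $(u,\xi)\in X\times X^*$ with $\|u\|=\|\xi\|=\xi(u)=1$. The skewness of $X$ is*
$$s(X)=\sup\{\xi(v)-\zeta(u):\ (u,\xi),\ (v,\zeta)\text{ are norming pairs}\}.$$

The definition in [6] uses one-sided derivatives of the norm. It gives the same number, as one sees by approximating $u$ and $v$ by smooth points of a plane containing them. Clearly $0\le s(X)\le2$. By [6], $s(X)=0$ if and only if $X$ is a Hilbert space. We abbreviate
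$$\mathcal M(\delta)=I_2(\delta)+s(X)I_1(\delta).$$

As in [4] and [12], existence will require only the local form of (3):

$$e(\Phi(x)\cap B_r(\bar x),\Phi(y))\le\varphi(\|x-y\|)\quad\text{for all }x,y\in B_r(\bar x).\tag{7}$$

This condition passes to every ball contained in $B_r(\bar x)$.

**Lemma 2.3.** *Assume* (7). *Let $x,y\in B_r(\bar x)$, $t=\|x-y\|$, $z\in\Phi(x)$ and $\|z-\bar x\|+t\le r$. Then some $w\in\Phi(y)$ satisfies $\|w-z\|\le(1-\eta(t)/3)\,t$.*

Proof. We may assume $t>0$. Choose $h\in(0,t]$ with $\varphi(h)<(1-\frac23\eta(t))h$, and let $m=\lfloor t/h\rfloor$, so that $mh\ge t/2$. Divide $[x,y]$ into $m$ segments of length $h$ and a remainder.

Starting from $z$, apply (7) to each segment in turn. Each full segment displaces the selected point by at most $(1-\frac23\eta(t))h$, and the remainder by at most its length. All selected points lie within $t$ of $z$, hence in $B_r(\bar x)$. The total displacement is at most $t-\frac23\eta(t)mh\le(1-\eta(t)/3)t$. □

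**Lemma 2.4.** *For $x,d\in X$ and $W>0$,*
$$\|x+d\|^2+(W-2)\|d\|^2-2s(X)\|d\|\,\|x+d\|\le\|x\|^2+W\|d+x/W\|^2.$$

Proof. Put $y=x+d$. Choose $d^*\in X^*$ with $d^*(d)=\|d\|^2=\|d^*\|^2$, and choose $y^*$ likewise for $y$. Convexity of the squared norm gives
$$W\|d+x/W\|^2\ge W\|d\|^2+2d^*(x),\qquad\|x\|^2\ge\|y\|^2-2y^*(d).$$
By Definition 2.2,
$$d^*(x)=d^*(y)-\|d\|^2\ge y^*(d)-s(X)\|d\|\,\|y\|-\|d\|^2.$$
Add the first two inequalities and insert the third. □

We shall use two classical results. By John's theorem, a normed space of dimension at most three has a Euclidean norm within a factor $\sqrt3$ of its own. The second result is the Blaschke–Kakutani theorem.

**Theorem 2.5** ([9]). *If every plane through the origin of a three-dimensional normed space is the range of a linear projection of norm one, then the norm is Euclidean.*

**3. A majorant theorem involving the skewness.**

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $X$ be a Banach space, $\varphi$ a gauge, and $\Phi$ a map from $X$ to its closed subsets. Suppose that $\operatorname{dist}(\bar x,\Phi(\bar x))<\delta$ and that* (7) *holds with $r=K\mathcal M(\delta)<\infty$. Then $\Phi$ has a fixed point in $B_{r/2}(\bar x)$.*

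We first show that the residual can be made arbitrarily small inside a fixed ball.

**Proposition 3.2.** *Under the assumptions of Theorem* 3.1 *there are an integer $n$, numbers $0<\mu_k\le1/k$, and sequences satisfying*
$$x_n=\bar x,\qquad z_k\in\Phi(x_k),\qquad x_{k+1}=z_k+\mu_k(x_k-\bar x)\qquad(k\ge n),$$
*such that $\|x_k-\bar x\|\le r/4$ and $\|z_k-x_k\|\le r/k$ for all $k\ge n$.*

Proof of Proposition 3.2. Assume $\bar x=0$, and write $s=s(X)$ and $I_q=I_q(\delta)$. The constant $K\ge1$ is fixed below.

*Choice of the parameters.* Let $n=\lceil30/\eta(\delta)\rceil$, so that $30\le n\le31/\eta(\delta)$. For $j\ge1$ let $a_j$ be the length of the interval $\{t\in(0,\delta]:\eta(t)<30/j\}$. The sequence $(a_j)$ is nonincreasing, $a_j=\delta$ for $j<n$, and

$$\eta(t)\ge30/k\quad\text{whenever }k\ge n\text{ and }t>a_k.\tag{8}$$

Interchanging summation and integration, we find
$$\sum_ja_j\le30I_1,\qquad\sum_jja_j^2=\int_0^\delta2t\sum_{j<30/\eta(t)}j\;dt\le1800I_2^2.$$

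We smooth this sequence by setting $b_k=2k^{-2}\sum_{j\le k}ja_j>0$. Then $b_k\ge a_k$, $b_n\ge\delta/2$, and $k^2b_k$ is nondecreasing. The Cauchy–Schwarz inequality gives $kb_k^2\le4k^{-2}\sum_{j\le k}j^2a_j^2$. Since $\sum_{k\ge j}k^{-2}\le2/j$, we obtain
$$\sum_kb_k\le4\sum_ja_j,\qquad\sum_kkb_k^2\le8\sum_jja_j^2.$$

Now define
$$W_k=k^2+\frac{srk}{b_k},\qquad\mu_k=\sum_{i>k}\frac1{W_i}\le\frac1k,\qquad\Sigma=\sum_{k\ge n}\frac{W_kb_k^2}k=\sum_{k\ge n}(kb_k^2+srb_k).$$
Because $k^2b_k$ is nondecreasing, $W_{k+1}\le(1+1/k)^3W_k$. Also $W_n\delta^2\le n^2\delta^2+2srn\delta$. By (6) and the preceding sums,
$$W_n\delta^2+13\Sigma\le C(I_2^2+srI_1)\le2Cr^2/K.$$
We fix the absolute constant $K$ so that

$$W_n\delta^2+13\Sigma\le r^2/16.\tag{9}$$

*The iteration.* Choose $z_n\in\Phi(0)$ with $\|z_n\|<\delta$. Put $d_k=x_{k+1}-x_k$, $t_k=\|d_k\|$ and
$$E_k=\|x_{k+1}\|^2+(W_k-2)t_k^2-2srt_k.$$
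We construct the $z_k$ inductively so that

$$E_k\le W_n\delta^2+9\sum_{n\le i<k}W_ib_i^2/i.\tag{10}$$

For $k=n$ this holds because $\|x_{n+1}\|=t_n<\delta$.

Suppose (10) holds up to the index $k$. We have
$$2srt_k\le W_kt_k^2/4+4s^2r^2/W_k,\qquad s^2r^2/W_k\le srb_k\le\Sigma.$$
Hence $E_k\ge\|x_{k+1}\|^2+k^2t_k^2/4-4\Sigma$, and (9) yields

$$\|x_{k+1}\|\le r/4,\qquad t_k\le r/(2k).\tag{11}$$

Likewise $\|x_k\|\le r/4$. Since $z_k=x_{k+1}-\mu_kx_k$, it follows that $\|z_k\|+t_k\le r$. By Lemma 2.3 we can choose $z_{k+1}\in\Phi(x_{k+1})$ with $\|z_{k+1}-z_k\|\le(1-\eta(t_k)/3)t_k$.

Subtracting two consecutive steps of the recursion gives
$$d_{k+1}+x_{k+1}/W_{k+1}=z_{k+1}-z_k+\mu_kd_k.$$
The right-hand side has norm at most $(1+1/k-\eta(t_k)/3)t_k$. Together with (11), this shows that $t_{k+1}\le r/4$, so $\|x_{k+2}\|\le r$. Lemma 2.4, applied to $x_{k+1}$, $d_{k+1}$ and $W_{k+1}$, now gives
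$$E_{k+1}\le\|x_{k+1}\|^2+W_{k+1}\big(1+1/k-\eta(t_k)/3\big)^2t_k^2.$$
Therefore

$$E_{k+1}-E_k\le W_k\big(e^{5/k-2\eta(t_k)/3}-1\big)t_k^2+2t_k^2+2srt_k.\tag{12}$$

To estimate this we use $k\ge30$, $2\le W_k/k$ and $sr\le W_kb_k/k$.

If $t_k>b_k$, then (8) bounds the first bracket in (12) by $e^{-15/k}-1\le-7/k$. The right-hand side of (12) is then at most $(-7+1+2)W_kt_k^2/k\le0$.

If $t_k\le b_k$, the bracket is at most $e^{5/k}-1\le6/k$. The right-hand side is then at most $(6+1+2)W_kb_k^2/k$.

In both cases (10) holds for $k+1$. Thus (11) holds for all $k\ge n$, and $\|z_k-x_k\|\le t_k+\mu_k\|x_k\|\le r/k$. □

Proof of Theorem 3.1. Since $\mathcal M(\delta)<\infty$, we can choose $\delta=\delta_0>\delta_1>\cdots\to0$ with $K\mathcal M(\delta_i)\le2^{-i}r$. Let $y_0=\bar x$. Suppose that
$$\operatorname{dist}(y_i,\Phi(y_i))<\delta_i,\qquad B_{2^{-i}r}(y_i)\subset B_r(\bar x).$$
Proposition 3.2, with center $y_i$ and with $\delta_i$ in place of $\delta$, gives after finitely many steps a point $y_{i+1}$ such that $\|y_{i+1}-y_i\|\le2^{-i-2}r$ and $\operatorname{dist}(y_{i+1},\Phi(y_{i+1}))<\delta_{i+1}$. The inclusion of balls persists.

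The sequence $(y_i)$ converges to some $x^*\in B_{r/2}(\bar x)$, and there are $w_i\in\Phi(y_i)$ with $w_i\to x^*$. For large $i$, (7) gives $\operatorname{dist}(w_i,\Phi(x^*))\le\|y_i-x^*\|$. As $\Phi(x^*)$ is closed, it contains $x^*$. □

**4. Linear stability of the Blaschke–Kakutani theorem.**

**Definition 4.1.** *For a three-dimensional normed space $Z$, let*
$$\kappa(Z)=\sup\operatorname{dist}\big(0,\operatorname{conv}\{u_1,u_2,u_3\}\big),$$
*the supremum being over norming pairs $(u_i,\xi_i)$, $i=1,2,3$, with $0\in\operatorname{conv}\{\xi_1,\xi_2,\xi_3\}$.*

The constraint says that the origin minimizes a weighted sum of distances to the $u_i$. Inner product spaces were characterized by the location of such minimizers in [5] and [1]. A stability version of Blaschke's characterization was obtained by P. M. Gruber [7]. For (4) we need a linear estimate, and it must control the norming functionals as well as the norm.

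**Theorem 4.2.** *There is an absolute constant $C_0$ such that $s(Z)\le C_0\,\kappa(Z)$ for every three-dimensional normed space $Z$.*

Identify $Z$ and $Z^*$ with $\mathbf R^3$, paired by the scalar product. Let $|\cdot|$ be the Euclidean norm, $N$ the norm of $Z^*$, and $\kappa=\kappa(Z)$. For $\xi\ne0$, we have $u\in\partial N(\xi)$ exactly when $(u,\xi/N(\xi))$ is a norming pair.

Let $\xi_1,\xi_2,\xi_3$ be nonzero and linearly dependent, and let $u_i\in\partial N(\xi_i)$. After normalizing and changing the signs of some pairs, we have $0\in\operatorname{conv}\{\xi_i\}$. So there are $c_i$ with $\sum|c_i|=1$ and $\|\sum c_iu_i\|\le\kappa$. Some $|c_i|$ is at least $1/3$. Hence, in any coordinates in which $N$ is within a factor $2$ of $|\cdot|$,

$$\det(u_1,u_2,u_3)=O(\kappa).\tag{13}$$

**Proposition 4.3.** *For every $\varepsilon>0$ there is $\kappa_0>0$ such that, if $\kappa(Z)\le\kappa_0$, coordinates can be chosen in which*

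$$\big|u-\xi/|\xi|\big|\le\varepsilon\quad\text{for all }\xi\ne0,\ u\in\partial N(\xi).\tag{14}$$

Proof of Proposition 4.3. Suppose that norms $N_m$ with $\kappa_m\to0$ admit no such coordinates. By John's theorem we may assume $|\cdot|\le N_m\le\sqrt3\,|\cdot|$. Passing to a subsequence, we may also assume that $N_m$ converges locally uniformly to a norm $N$.

Fix a plane $H$ through the origin. An Auerbach basis of $(H,N_m)$ and the Hahn–Banach theorem give $\xi_1,\xi_2\in H$ and $u_i\in\partial N_m(\xi_i)$ with $N_m(\xi_i)=1$ and $\langle\xi_j,u_i\rangle=\delta_{ij}$. Then $\langle\xi_1\times\xi_2,u_1\times u_2\rangle=1$, so $|u_1\times u_2|\ge1$.

Let $p_m=(u_1\times u_2)/|u_1\times u_2|$. By (13), $\langle p_m,u\rangle=O(\kappa_m)$ whenever $0\ne\xi\in H$ and $u\in\partial N_m(\xi)$. Thus
$$N_m(\xi+tp_m)\ge N_m(\xi)-C\kappa_m|t|\qquad(\xi\in H,\ t\in\mathbf R).$$
A cluster point $p$ of $(p_m)$ satisfies $N(\xi+tp)\ge N(\xi)$ for all such $\xi$ and $t$. So $p\notin H$, and the projection onto $H$ along $p$ has norm one.

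By Theorem 2.5, $N$ is Euclidean, and we change coordinates so that $N=|\cdot|$. Limits of subgradients of $N_m$ are subgradients of $N$. By compactness of the sphere, (14) holds for large $m$, a contradiction. □

Proof of Theorem 4.2. Let $\varepsilon$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ will not depend on it. Since $s(Z)\le2$, we may assume $\kappa\le\min\{\kappa_0,\varepsilon\}$ and use coordinates satisfying (14). Then $N(\xi)=(1+O(\varepsilon))|\xi|$, so (13) applies.

Let $(u',\xi')$ and $(u'',\xi'')$ be norming pairs. We must show that $\xi'(u'')-\xi''(u')=O(\kappa)$. Changing the sign of one pair if necessary, we assume that the angle between $\xi'$ and $\xi''$ is at most $\pi/2$. If $\xi'=\xi''$ there is nothing to prove. Otherwise, after a rotation, they are positive multiples of two distinct points of the square
$$D=\{(a,b,1):|a|\le1,\ |b|\le1\}.$$
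Select $u(\xi)\in\partial N(\xi)$ for $\xi\in D$, taking the values $u'$ and $u''$ at these two points.

*Step 1: the selection is almost projective.* We use three pencils of lines, as in the fundamental theorem of projective geometry. Choose
$$v_1\in\partial N(e_1),\qquad v_2\in\partial N(e_2),\qquad v_3\in\partial N(e_1-e_2).$$
The matrix $B$ sending $v_1,v_2,e_3$ to $e_1,e_2,e_3$ is $I+O(\varepsilon)$. By (13), the third coordinate of $Bv_3$ is $O(\kappa)$. Multiply the first two rows of $B$ by factors $1+O(\varepsilon)$ so that
$$Bv_1=(1+O(\varepsilon))e_1,\qquad Bv_2=(1+O(\varepsilon))e_2,\qquad Bv_3=2^{-1/2}(1,-1,O(\kappa)).$$

For $\xi=(a,b,1)\in D$ write
$$Bu(\xi)=\lambda(\xi)\,\big(\alpha(a,b),\beta(a,b),1\big).$$
By (14), $\frac12\le\lambda\le2$ and $(\alpha,\beta)=(a,b)+O(\varepsilon)$.

Apply (13) to one of $e_2$, $e_1$, $e_1-e_2$ together with two points of $D$ whose difference is parallel to it. We find that $\alpha$ oscillates by $O(\kappa)$ on each line $a=\text{const}$. The same holds for $\beta$ on each line $b=\text{const}$, and for $\alpha+\beta$ on each line $a+b=\text{const}$. With $\alpha_0(a)=\alpha(a,0)$ and $\beta_0(b)=\beta(0,b)$, this gives
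$$\alpha_0(a)+\beta_0(b)=\alpha_0(a')+\beta_0(b')+O(\kappa)\quad\text{whenever }a+b=a'+b'.$$

If $a\pm h\in[-1,1]$, then both $\alpha_0(a+h)-\alpha_0(a)$ and $\alpha_0(a)-\alpha_0(a-h)$ equal $\beta_0(h)-\beta_0(0)+O(\kappa)$. So the second differences of $\alpha_0$ are $O(\kappa)$.

We now use a standard argument (cf. H. Whitney [20]). Let $\chi$ be $\alpha_0$ minus its affine interpolant at $\pm1$. Taking $h=1-|a|$ gives $2|\chi(a)|\le\sup|\chi|+O(\kappa)$. Since $\chi$ is bounded, $\chi=O(\kappa)$. The same argument applies to $\beta_0$.

Consequently there is a matrix $A=I+O(\varepsilon)$ with $u(\xi)=\lambda(\xi)A\xi+O(\kappa)$ on $D$. Since $\langle\xi,u(\xi)\rangle=N(\xi)$, we obtain

$$\frac{u(\xi)}{N(\xi)}=\frac{A\xi}{\langle A\xi,\xi\rangle}+O(\kappa),\qquad\xi\in D.\tag{15}$$

*Step 2: $A$ is almost symmetric.* Write $A\xi=S\xi+\omega\times\xi$, where $S=I+O(\varepsilon)$ is symmetric and $\omega\in\mathbf R^3$. Put
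$$\Lambda(\xi)=\log N(\xi)-\tfrac12\log\langle S\xi,\xi\rangle.$$
On each segment in $D$ the function $N$ is convex and Lipschitz, and $dN=\langle u(\xi),d\xi\rangle$ almost everywhere. By (15), along such a segment,

$$d\Lambda=\frac{\langle\omega\times\xi,d\xi\rangle}{\langle S\xi,\xi\rangle}+O(\kappa)|d\xi|.\tag{16}$$

Integrating around a rectangle $\Pi\subset D$ gives
$$\oint_{\partial\Pi}\frac{\langle\omega\times\xi,d\xi\rangle}{|\xi|^2}=O(\kappa+\varepsilon|\omega|).$$

This integral is unchanged by radial projection to the unit sphere. By Stokes' theorem it equals, up to sign, twice the integral of $\langle\omega,\cdot\rangle$ over the projection of $\Pi$. A nonzero linear function cannot vanish on an open subset of the sphere. So the supremum over $\Pi$ of the absolute value of the integral is a norm of $\omega$, and this norm does not depend on $Z$. Therefore $|\omega|\le C(\kappa+\varepsilon|\omega|)$, and $\omega=O(\kappa)$ if $\varepsilon$ is small.

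*Step 3: conclusion.* By (16), $\Lambda$ oscillates by $O(\kappa)$ on $D$. Hence (15) gives, for $\xi,\zeta\in D$,
$$\frac{\langle\zeta,u(\xi)\rangle}{N(\zeta)}=\frac{N(\xi)}{N(\zeta)}\cdot\frac{\langle S\xi,\zeta\rangle}{\langle S\xi,\xi\rangle}+O(\kappa)=\frac{\langle S\xi,\zeta\rangle}{\sqrt{\langle S\xi,\xi\rangle\langle S\zeta,\zeta\rangle}}+O(\kappa).$$
The last fraction is symmetric in $\xi$ and $\zeta$. At the two distinguished points this yields $\xi'(u'')-\xi''(u')=O(\kappa)$. □

**5. Converse majorant theorem.** We can now state the main result.

**Theorem 5.1.** *There are absolute constants $c,K>0$ such that*
$$c\,\mathcal M(\delta)\le R_X(\varphi,\delta)\le K\mathcal M(\delta)$$
*for every real Banach space $X$ with $\dim X\ge3$, every gauge $\varphi$ and every $\delta>0$. If $\mathcal M(\delta)=\infty$, then some $\varphi$-contraction of $X$ has no fixed point.*

We give one construction for each term of $\mathcal M$. Until the proof of Theorem 5.1, assume that $\eta(\delta)\le1/8$. For $k\ge0$ put
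$$g_k=2^{-k-2}\delta,\qquad\ell_k=\frac{g_k}{4\eta(4g_k)},\qquad T_k=\sum_{i<k}\ell_i,\qquad T=\sum_i\ell_i\le\infty.$$
For $t\in[4g_{k+1},4g_k]$ we have $t/\eta(t)\le32\ell_{k+1}$. Integrating this bound and its square against $dt/t$ gives

$$I_1(\delta)\le32\,T,\qquad I_2(\delta)\le32\Big(\sum_k\ell_k^2\Big)^{1/2}.\tag{17}$$

Let $g:[0,T)\to(0,g_0]$ be affine on each $[T_k,T_{k+1}]$, with $g(T_k)=g_k$. Its slope on that interval is $-2\eta(4g_k)$.

**Lemma 5.2.** *Let $T_k\le t<T_{k+1}$, $h>0$ and $\tau=\varphi(h)<g_k$. Then $t+\tau<T$ and $g(t+\tau)\le g(t)+\tau-h$.*

Proof. Since $\varphi(2g_k)\ge\frac78\cdot2g_k>\tau$, we have $h<2g_k=4g_{k+1}$. In particular $h\le\delta$, so $\tau\ge h/2$. Since $\ell_{k+1}\ge g_k$, we have $t+\tau<T_{k+2}$. On $[T_k,T_{k+2}]$ the function $g$ decreases at rate at least $2\eta(4g_{k+1})\ge2\eta(h)$. Hence $g(t)-g(t+\tau)\ge\eta(h)h\ge h-\tau$. □

Both constructions produce sets $G(x)$, with $G(0)\ne\emptyset$, such that

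$$\text{for all }y\ne x\text{ and }z\in G(x)\text{, some }w\in G(y)\text{ has }\|w-z\|\le\varphi(\|x-y\|).\tag{18}$$

Then $\Phi(x)=\overline{G(x)}$ is a $\varphi$-contraction. One may think of $z$ as fleeing from $x$ and keeping a lead $g(t)$.

**Proposition 5.3.** *Let $\dim Z=3$ and $0<\gamma<\kappa(Z)$. There is a $\varphi$-contraction $\Phi$ of $Z$ with $\operatorname{dist}(0,\Phi(0))<\delta$ and $\operatorname{dist}(0,\operatorname{Fix}\Phi)\ge\gamma I_1(\delta)/32$.*

Proof. By Definition 4.1 and the separation theorem, there are norming pairs $(u_i,\xi_i)$ and a norm-one functional $p$ with $0\in\operatorname{conv}\{\xi_i\}$ and $p(u_i)\ge\gamma$ for $i=1,2,3$. Let $G(x)$ consist of all $z$ such that, for some $t\in[0,T)$ and some $i$,
$$p(z)\ge\gamma t,\qquad\xi_i(z-x)\ge g(t).$$
Then $g_0u_1\in G(0)$, so $\operatorname{dist}(0,\Phi(0))<\delta$.

To check (18), let $z\in G(x)$ have parameters $(t,i)$ with $T_k\le t<T_{k+1}$. Put $h=\|x-y\|$ and $\tau=\varphi(h)$.

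If $\tau<g_k$, take $w=z+\tau u_i$. Then $p(w)\ge\gamma(t+\tau)$, and Lemma 5.2 gives
$$\xi_i(w-y)\ge g(t)+\tau-h\ge g(t+\tau).$$

If $\tau\ge g_k$, choose $j$ with $\xi_j(z-y)\ge0$, which is possible because $0\in\operatorname{conv}\{\xi_i\}$. Then $w=z+g_ku_j$ belongs to $G(y)$ with parameters $(t,j)$.

Finally, let $x\in\overline{G(x)}$. There are $z_m\in G(x)$ converging to $x$, and their parameters satisfy $g(t_m)\to0$. Hence $t_m\to T$ and $\|x\|\ge p(x)\ge\gamma T$. If $T=\infty$, no such $x$ exists. The claim follows from (17). □

In the second construction the fleeing point turns at a right angle to its radius vector, on the side away from the pursuer. This rule is borrowed from Besicovitch's solution of the lion and man problem [11].

**Proposition 5.4.** *Let $\dim Z=3$. There is a $\varphi$-contraction $\Phi$ of $Z$ with $\operatorname{dist}(0,\Phi(0))<\delta$ and $\operatorname{dist}(0,\operatorname{Fix}\Phi)\ge I_2(\delta)/64$.*

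Proof. Choose a Euclidean norm with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$, and put $Q_j=\sum_{i<j}\ell_i^2$. Let $G(x)$ consist of all points $z=q+au$ such that, for some $j\ge0$, some $t\in[T_j,T)$ and some $\xi$, the pair $(u,\xi)$ is norming for $\|\cdot\|$ and
$$\langle q,u\rangle=0,\qquad|q|^2\ge Q_j,\qquad a\ge t-T_j,\qquad\xi(z-x)\ge g(t).$$
Every vector with $\|z\|=g_0$ lies in $G(0)$. If $z\in G(x)$ and $T_k\le t<T_{k+1}$, then

$$|z|^2\ge Q_j+(T_k-T_j)^2\ge Q_k.\tag{19}$$

To check (18), let $\tau=\varphi(\|x-y\|)$. If $\tau<g_k$, take $w=z+\tau u$ and increase both $a$ and $t$ by $\tau$. Lemma 5.2 shows that $w\in G(y)$.

If $\tau\ge g_k$, choose a norming pair $(u',\xi')$ with $\langle z,u'\rangle=0$. Changing its sign if necessary, assume $\xi'(z-y)\ge0$. By (19), $w=z+g_ku'$ lies in $G(y)$ with the parameters $q=z$, $j=k$, $t=T_k$, $a=g_k$.

If $z_m\in G(x)$ converge to $x$, then again $t_m\to T$, and (19) gives $|x|^2\ge\sum_i\ell_i^2$. The claim follows from (17). □

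Proof of Theorem 5.1. The upper bound follows from Theorem 3.1.

For the lower bound we pass to quotients. Let $\pi:X\to Z$ be the canonical map onto a three-dimensional quotient space. Then $\operatorname{dist}(x,\pi^{-1}A)=\operatorname{dist}(\pi x,A)$ for all $A\subset Z$. So a $\varphi$-contraction $\Phi$ of $Z$ lifts to the $\varphi$-contraction $x\mapsto\pi^{-1}\Phi(\pi x)$ of $X$, whose fixed point set is $\pi^{-1}\operatorname{Fix}\Phi$. The residual at $0$ and the distance from $0$ to the fixed points are unchanged.

Let $(u,\xi)$ and $(v,\zeta)$ be norming pairs of $X$. Choose a three-dimensional subspace of $X^*$ containing $\xi$ and $\zeta$, and let $Z$ be the quotient of $X$ by its annihilator in $X$. Then $(\pi u,\xi)$ and $(\pi v,\zeta)$ are norming pairs of $Z$. By Theorem 4.2,
$$s(X)\le\sup_Zs(Z)\le C_0\sup_Z\kappa(Z).$$
Propositions 5.3 and 5.4 therefore give

$$R_X(\varphi,\delta)\ge\max\Big\{\frac{I_2(\delta)}{64},\frac{s(X)I_1(\delta)}{32C_0}\Big\}\ge c_1\mathcal M(\delta)\quad\text{if }\eta(\delta)\le\tfrac18,\tag{20}$$

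with an absolute constant $c_1>0$.

For general $\delta$, let $\delta'=\sup\{t\in[0,\delta]:\eta(t)\le1/8\}$. Since $R_X$ is nondecreasing in $\delta$, (20) and monotone convergence give $R_X(\varphi,\delta)\ge c_1\mathcal M(\delta')$. As $\eta>1/8$ on $(\delta',\delta]$ and $s(X)\le2$, we have $\mathcal M(\delta)\le\mathcal M(\delta')+24\delta$. Constant maps show that $R_X(\varphi,\delta)\ge\delta$. These three inequalities prove the lower bound.

If $\mathcal M(\delta)=\infty$, then $\eta(t)\to0$ as $t\to0$, and $\mathcal M$ is infinite at every positive argument. We may thus assume $\eta(\delta)\le1/8$. One of the two constructions, lifted from a suitable quotient, then has no fixed point. □

**Corollary 5.5.** *Let $X$ be a Banach space with $\dim X\ge3$, and let $\varphi$ be a gauge.*

(i) *Every $\varphi$-contraction of $X$ has a fixed point if and only if $I_q(1)<\infty$, where $q=2$ for a Hilbert space and $q=1$ for every other space.*

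(ii) *Suppose that $X$ is not a Hilbert space, $\varphi$ is strictly increasing and $\varphi(t)/t$ is nonincreasing. Then*
$$c\,s(X)\,t^*\le R_X(\varphi,\delta)\le t^*,$$
*and every $\varphi$-contraction of $X$ has a fixed point if and only if $t^*<\infty$.*

Proof. Part (i) follows from Theorem 5.1 and $I_2\le I_1$. In (ii), the upper bound is [12, Theorem 3.4], in the form recalled in the introduction. Put $h_0=\delta$ and $h_{k+1}=\varphi(h_k)$. Then
$$h_k=\frac{h_k-h_{k+1}}{\eta(h_k)}\le\int_{h_{k+1}}^{h_k}\frac{dt}{\eta(t)}.$$
So $t^*\le I_1(\delta)$, and the remaining assertions follow from Theorem 5.1. □

**Example 5.6.** Let $\varphi(t)=t-t^2\log^a(1/t)$ near $0$, with $1/2<a\le1$. Then $I_2$ is finite and $I_1$ is not. A Banach space of dimension at least three is therefore a Hilbert space if and only if all its $\varphi$-contractions, for this single gauge, have fixed points.

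The transition is visible for a gauge equal to $t-t^{2-\theta}$ on $[0,\delta]$, where $0<\theta<1$. For $\dim X\ge3$, the radius $R_X(\varphi,\delta)$ is, up to absolute constants,
$$\delta^\theta\big(\theta^{-1/2}+s(X)\,\theta^{-1}\big).$$
It has the same order as in Hilbert space precisely while $s(X)=O(\sqrt\theta)$.

**6. Solvability of the generalized equation (1).** Fix $\bar x\in X$, numbers $r,\delta>0$ and a gauge $\varphi$. Consider the following hypotheses, in which $\omega_1,\omega_2:[0,\infty)\to[0,\infty)$ are nondecreasing.

(H1) $\|f(x)-f(x')\|\le\omega_1(\|x-x'\|)$ for all $x,x'\in B_r(\bar x)$.

(H2) The graph of $F$ is closed, and for all $y,y'\in-f(B_r(\bar x))$,
$$e(F^{-1}(y)\cap B_r(\bar x),F^{-1}(y'))\le\omega_2(\|y-y'\|).$$

(H3) $\omega_2\circ\omega_1\le\varphi$.

(H4) $\operatorname{dist}(\bar x,F^{-1}(-f(\bar x)))<\delta$.

For linear $\omega_2$, (H2) is an Aubin condition. Hypothesis (H3) allows the product of the Aubin constant of $F^{-1}$ and the Lipschitz constant of $f$ to equal one.

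**Theorem 6.1.** *Let $c$ and $K$ be the constants of Theorems* 5.1 *and* 3.1.

(i) *If* (H1)–(H4) *hold and $r\ge K\mathcal M(\delta)$, then* (1) *has a solution in $B_r(\bar x)$. It is the limit of the restart points of method* (5)*, with the weights, selections and restarts of Section* 3.

(ii) *If $\dim X\ge3$ and $r<c\,\mathcal M(\delta)$, then there are data with $Y=X$ which satisfy* (H1)–(H4) *and for which* (1) *has no solution in $B_r(\bar x)$.*

Proof. (i) The map $\Phi(x)=F^{-1}(-f(x))$ has closed values and satisfies (7). Its fixed points are the solutions of (1), and the iteration of Proposition 3.2 is (5). Theorem 3.1 applies.

(ii) By Theorem 5.1 and a translation, some $\varphi$-contraction $\Phi$ has $\operatorname{dist}(\bar x,\Phi(\bar x))<\delta$ and no fixed point in $B_r(\bar x)$. Its graph is closed by (3). Take $f(x)=-x$, $F=\Phi^{-1}$, $\omega_1(t)=t$ and $\omega_2=\varphi$. □
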